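# The Price of the Prefix Property: A Cubic Barrier for Nonparametric Involutive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

A general-purpose inference algorithm has to decide how much of a probabilistic program to look at. Nonparametric involutive MCMC (NP-iMCMC) looks at the program's tree representable density, which weights complete traces and vanishes on unfinished ones. We determine, up to logarithmic factors, the best efficiency this input allows on *stable* programs, a class that contains the uniformly mixing state-space models. On a stable program with $n$ draws, particle MCMC, which also reads intermediate scores, mixes after $O(n)$ executions. We prove that a sampler that only evaluates the density needs $\Omega(n^3/\log^3 n)$ evaluations in the worst case, whatever kernels and involutions it uses. If it makes at most $cn^2/\log^2 n$ evaluations per iteration, it needs exponentially many iterations. Conversely, we construct an NP-iMCMC sampler that mixes after $O(n^3)$ evaluations on every stable program.

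## 1 Introduction

A program in a *universal probabilistic programming language* specifies a posterior by drawing random values and scoring them against data. The values drawn in one execution form its *trace*, and the product of the scores is the trace's *weight*. Mak, Zaiser and Ong (2022) showed how to build a large family of MCMC samplers from the weight function $w$ alone. Their framework, NP-iMCMC, admits general auxiliary kernels and involutions, together with mixtures, persistence and look-ahead. Their experiments compare it with sequential Monte Carlo (SMC) and show gains from persistence and look-ahead.

However, their theory concerns invariance and leaves open how much further such design choices can go. The function $w$ has the *prefix property*: it is zero on every proper prefix of a complete trace. It therefore omits the partial weights that guide SMC. Can a sufficiently elaborate sampler make up for this omission, and at what cost?

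**Contributions.** We answer this question for stable programs with $n$ draws (Sec. 3.2).

| What the sampler reads | Worst-case work needed to mix |
|---|---|
| Intermediate scores | $O(n)$ executions |
| Only $w$ | $\Omega(n^3/\log^3 n)$ and $O(n^3)$ evaluations |
| Only $w$, at most $cn^2/\log^2 n$ times per iteration | $e^{\Theta(n)}$ iterations |

The first row is standard particle MCMC theory. The other two are new. The lower bounds (Sec. 3) hold for nonreversible samplers and from a warm start. The cubic upper bound (Sec. 4) is attained within NP-iMCMC, so no framework with the same input can beat it by more than a factor $O(\log^3 n)$ on this class.

*The appendix contains the full proofs.*

**Notation.** We write $x^{1..t}$ for a prefix of $x$ and $xy$ for concatenation. The *stock measure* on $\mathbb R^n$ is the standard Gaussian $\mathcal N_n$. The oscillation of a function is $\operatorname{osc} g:=\sup g-\inf g$. Logarithms are natural.

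## 2 Background

### 2.1 Tree representable functions

A function $w:\bigcup_k\mathbb R^k\to[0,\infty)$ is *tree representable* if no trace of positive weight is a proper prefix of another. Its posterior $\nu$ has density $w/Z$ with respect to the stock measure, where $Z$ is the normalising constant.

A *program of length $n$* makes draws $x^1,\dots,x^n$ and scores $\exp \ell_t(x^{1..t})$ after the $t$-th draw. Put
$$S_t:=\sum_{s\le t}\ell_s,\qquad F_t:=\sum_{s>t}\ell_s .$$
Its density is $w=e^{S_n}$ on $\mathbb R^n$ and zero on traces of any other length.

### 2.2 Nonparametric involutive MCMC

An involutive MCMC step (Neklyudov et al., 2020; Cusumano-Towner et al., 2020) samples an auxiliary variable, applies an involution to the trace and this variable, and performs a Metropolis test.

NP-iMCMC has a kernel and an involution for each dimension. It lengthens the state whenever the proposed trace is unfinished. Its involutions must commute with every truncation that leaves the current trace intact, a condition called *projection commutation*. The Hybrid version also allows Boolean components and auxiliary variables longer than the trace (Mak et al., 2022, App. B).

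## 3 A cubic lower bound

### 3.1 Example: state-space models

Suppose a program updates a state by $z_t=\psi_t(z_{t-1},x^t)$, and that $\ell_t$ depends only on $z_t$, with $|\ell_t|\le\kappa_0$. Assume that the induced transition kernels mix uniformly:
$$K_t(z,\cdot)\le\beta K_t(z',\cdot)\quad\text{for all }z,z'.$$

A prefix then has little influence on the law of the future scores. The quantity $\mathbb E[e^{F_t}\mid z_t]$ varies by a factor of at most $\beta$. Two chains started at time $t$ are within total variation $(1-1/\beta)^{s-t}$ at time $s$, so $\mathbb E[F_t\mid z_t]$ varies by at most $2\kappa_0(\beta-1)$.

Nevertheless, changing one entry of a trace may change every later state. The effect of that entry on its own score is then hidden among the changes to all the later scores.

### 3.2 Programs, samplers and assumptions

**Programs.** A program of length $n$ is **$\kappa$-stable** if the following hold for every $t$. Expectations are under the stock measure, and oscillations are over all prefixes of length $t$.

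- (S1) $|\ell_t|\le\kappa$.
- (S2) $\operatorname{osc}\,\log\mathbb E[e^{F_t}\mid x^{1..t}]\le\kappa$.
- (S3) $\operatorname{osc}\,\mathbb E[F_t\mid x^{1..t}]\le\kappa$.

The models of Sec. 3.1 are stable with $\kappa$ independent of $n$.

**Samplers.** A **black-box algorithm** knows $n$ and learns about the program only by evaluating $w$ at adaptively chosen traces. An evaluation may also return derivatives computed by automatic differentiation. All other computation is free.

A **black-box sampler** is such an algorithm that implements one step of a Markov chain. Its state is a trace, possibly with a persistent variable such as a direction or a momentum. On every stable program it must preserve $\nu(dx)\lambda(dv\mid x)$, where the kernel $\lambda$ for the persistent variable does not depend on the program.

This definition includes NP-MH and NP-HMC, their persistent and look-ahead variants, and their state-dependent mixtures, provided proposals are not hand-tailored to the program.

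**Efficiency.** Let $\mathrm{cost}$ be the expected number of evaluations in one stationary iteration, or $1$ if that is larger. Let $t_{\rm mix}$ be the least number of iterations that brings the trace within total variation $1/4$ of $\nu$, from every initial law whose density with respect to the invariant law is at most $3$.

### 3.3 Hard programs

Split $\mathbb R$ into an even number $D$ of intervals of equal Gaussian mass. A trace then selects a leaf of the $D$-ary tree of depth $n$. The first draw places it in the left half $\mathsf L$ or the right half $\mathsf R$.

The upper levels form $m$ *blocks*, each consisting of one *head* level followed by $b$ further levels. The remaining $h\ge n/2$ levels form the *tail*. We take $b\asymp\log n$ and $m\asymp n/\log n$.

A **table** labels each head node $v$ with a bit $\alpha_v$, and every other non-root node with a number $\xi\in[-1,1]$. A *body* of $v$ is a path of $b$ nodes descending from $v$. It is *good* if its labels sum to at least $\delta b$, for a constant $\delta>0$ fixed in App. A.

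The program's log-score is $0$ at a head and $\xi$ elsewhere. On completing a good body of $v$, it adds the bonus $\alpha_v$. Thus $|\ell_t|\le2$. The density is piecewise constant, so its derivatives carry no information.

### 3.4 Lower bounds

We first outline the argument. Choose the table at random. Biasing the head bits on the right by $3/m$ changes the posterior odds of the two halves by a constant factor. A correct sampler that moves between the halves must respond to this bias, which requires reading about $m^2$ bits.

A head bit can be read only after a good body has been found below it. Good bodies are rare, and the tail masks their labels. We show that each bit consequently costs about $n/\log n$ evaluations, even when evaluations are shared between blocks. The product of these two quantities gives the bound.

**Theorem 1 (Cubic barrier).** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$.*

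*(a) For every black-box sampler, some $5$-stable program of length $n$ has*
$$\mathrm{cost}\cdot t_{\rm mix}\ \ge\ c\,(n/\log n)^3 .$$

*(b) Suppose a black-box algorithm outputs a trace within total variation $1/10$ of $\nu$ on every $5$-stable program of length $n$. Then it makes at least $c(n/\log n)^3$ evaluations in expectation on one of them.*

Part (b) covers adaptive and inexact methods with unrestricted memory. For samplers, the work also cannot be spread over many cheap iterations.

**Theorem 2 (Cheap iterations).** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. If a black-box sampler makes at most $cn^2/\log^2 n$ evaluations in each iteration, then $t_{\rm mix}\ge e^{cn}$ on some $5$-stable program of length $n$.*

*Remark.*

1. Theorem 2 applies to NP-HMC with $L$ leapfrog steps, look-ahead $K$ and any persistence, whenever $L(K+1)=o(n^2/\log^2 n)$. The exponent has the right order, because independent proposals from the prior mix in $O(e^{2\kappa n})$ iterations.
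2. All complete traces of a hard program have the same length. The bounds therefore hold for every class of nonparametric programs containing these programs, and a better rule for changing dimension cannot remove them.
3. The tables are very large and the constants are not optimised. The results bound queries and do not apply to methods that analyse program text.

## 4 A matching NP-iMCMC sampler

### 4.1 Algorithm

Given a prefix $y$ of length $t\ge1$, draw independent completions $u_1,\dots,u_n\sim\mathcal N_{n-t}$. Define its **probe** by
$$W(y):=\Big(\prod_{k=1}^n w(yu_k)\Big)^{1/n}.$$
Set $W=1$ for the empty prefix. On complete traces, $W=w$.

We use the geometric mean because the arithmetic mean can have exponentially large relative variance. The geometric mean is a biased estimate of the expected final weight. Stability makes this bias the same for all prefixes of a given length, up to a bounded factor.

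> **Probing sampler.** Given the current trace $x$, maintain $n$ particles, all initially empty.
>
> 1. For $t=1,\dots,n$:
>    - Particle $1$ takes particle $1$ as its parent and appends $x^t$.
>    - Each other particle chooses parent $i$ with probability proportional to $G^i_{t-1}$ and appends a fresh Gaussian draw. At $t=1$ its parent is the empty prefix.
>    - Every particle $i$ computes a fresh probe $W^i_t$ and sets $G^i_t:=W^i_t/W^{\mathrm{parent}(i)}_{t-1}$.
> 2. Return the trace of particle $i$ with probability proportional to $G^i_n$.

This is conditional SMC (Andrieu et al., 2010), with probes in place of partial weights.

### 4.2 Correctness and convergence

The sampler's involution exchanges the roles of the current and returned particles. Its convergence follows from moment bounds on the probes that are uniform in $n$.

**Theorem 3 (Matching sampler).** *For $n\ge2$, the probing sampler is a $\nu$-reversible instance of Hybrid NP-iMCMC that makes at most $n^3$ evaluations per iteration. On every $\kappa$-stable program of length $n$, its kernel satisfies*
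$$P(x,\cdot)\ge\gamma\,\nu\quad\text{for all }x,$$
*where $\gamma>0$ depends only on $\kappa$. In particular, $\|P^k(x,\cdot)-\nu\|_{\rm TV}\le(1-\gamma)^k$.*

### 4.3 The role of the assumptions

If intermediate scores are visible, we can replace the probe by $e^{S_t}$. The same convergence proof then needs only (S1) and (S2), and an iteration costs $n$ executions. For black-box algorithms, (S3) cannot be dropped.

**Proposition 4.** *Any black-box algorithm that samples within total variation $1/10$ on all length-$n$ programs satisfying (S1) and (S2) with $\kappa=1$ makes $e^{\Omega(n)}$ evaluations in the worst case.*

## 5 Related work and Conclusion

**Samplers for tree representable densities.** This input was introduced for NP-HMC (Mak et al., 2021) and adopted by NP-iMCMC (Mak et al., 2022). LazyHMC (Crăciun et al., 2026) extends Hamiltonian methods to lazy, infinite-dimensional programs. We know of no earlier polynomial upper bound, or cubic lower bound, for stable programs accessed only through complete weights.

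**Methods that read prefixes.** Wood et al. (2014) brought particle MCMC to probabilistic programming. Andrieu et al. (2018) and Lindsten et al. (2015) proved that linearly many particles suffice under strong mixing. App. B builds on the former's analysis. Guiding SMC with trial completions is also an established idea (Lin et al., 2013).

Rohatgi et al. (2025) and Golowich et al. (2026) obtain polynomial samplers from approximate prefix values. The latter also show that myopic particle methods need $\Omega(\log n/\log\log n)$ particles. Zhu and Lu (2026) prove an exponential query bound under a ratio condition like (S1). Proposition 4 is an argument of that kind for programs that also satisfy (S2). Jia et al. (2025) compare final and intermediate rewards in statistical reinforcement learning.

**Search in random trees.** Pemantle (2009) and Addario-Berry and Maillard (2020) prove search lower bounds for randomly labelled trees whose internal nodes can be inspected. Here only the totals at leaves are visible.

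Besides two-point testing, our proof borrows two devices. Spreading a shift over many levels comes from Mermin–Wagner arguments (Pfister, 1981). Planting the starting state comes from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008).

**Conclusion.** On stable programs, inference from the tree representable density has cubic query complexity up to logarithmic factors, and NP-iMCMC attains it. Approaching the efficiency of particle MCMC requires exposing more of the program. It remains open to close the factor $\log^3 n$, and to find the exact exponent for the smaller class of Sec. 3.1.

# Appendix

## A Proofs of the Lower Bounds

Let $f(s):=\cos^2(\pi s/2)$ on $[-1,1]$, and zero elsewhere. This is a probability density with mean zero. Put $\mu:=\int e^sf(s)\,ds$, and let $2\delta>0$ be the mean of the tilted density $e^sf(s)/\mu$. Set
$$b:=\lceil256\,\delta^{-2}\log n\rceil,\qquad m:=\Big\lfloor\frac n{2(b+1)}\Big\rfloor,\qquad h:=n-m(b+1),$$
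$$T:=\Big\lfloor\frac{\delta^2h}{6000\,b}\Big\rfloor,\qquad\theta_*:=\frac3m .$$
Both $m$ and $T$ have order $n/\log n$. We fix a large $n$ and the algorithm. Throughout this section, $o(\cdot)$ refers to $D\to\infty$.

Evaluations at lengths other than $n$ are uninformative, and repeated leaves can be answered from memory. We may therefore regard a run as a sequence of $q\le D^n$ *queries* to distinct leaves.

### A.1 Random Tables

For $\theta\in\{0,\theta_*\}$, let $\mathbb P_\theta$ make all labels independent. Each $\xi$ has density $f$. A head bit on side $A$ has mean $\pi_A$, where $\pi_{\mathsf L}=\frac12$ and $\pi_{\mathsf R}=\frac12+\theta$.

Let $p$ be the probability that $b$ independent draws from the tilted density sum to at least $\delta b$. Hoeffding's inequality gives $1-p\le e^{-\delta^2b/2}\le\frac12$. The expected weight of a leaf on side $A$ is
$$\zeta_A=\mu^{n-m}\big(1+(e-1)p\,\pi_A\big)^m .$$
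At $\theta=0$ the two sides agree. At $\theta=\theta_*$ their ratio is $\rho:=\zeta_{\mathsf R}/\zeta_{\mathsf L}=(1+c_0\theta_*)^m$, where
$$c_0=\frac{(e-1)p}{1+(e-1)p/2}\in[0.6,1].$$
Hence
$$2.8\le\rho\le e^3.\tag{1}$$

For a fixed table, let $Z_A$ be the average weight of the leaves on side $A$.

**Proposition A.1.** *There is a set of tables, called $\theta$-regular, with $\mathbb P_\theta$-probability $1-o(D^{-n})$, on which the program is $5$-stable and $Z_A=(1+o(1))\zeta_A$ uniformly.*

*Proof.* Give each side its own root, with $D/2$ children. For a node $y$, fix a leaf below it. Let $V^*(y)$ and $M^*(y)$ be the $\mathbb P_\theta$-expectations of that leaf's weight and log-weight, given the labels on the path to $y$. At the root of side $A$ we have $V^*=\zeta_A$.

Given these labels, the values of $V^*$ at the children of $y$ are independent, lie in $[e^{-2n},e^{2n}]$, and have mean $V^*(y)$. The same holds for $M^*$, with range $[-2n,2n]$. By Hoeffding's inequality and a union bound, all averages over children are within $D^{-1/3}$ of their means with probability $1-o(D^{-n})$. Call such tables regular.

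By induction from the leaves, the actual averages of $w$ and $\log w$ below each $y$ are within $nD^{-1/3}$ of $V^*(y)$ and $M^*(y)$. This proves the claim about $Z_A$.

At a given depth $t$, the path to $y$ influences $\log V^*-S_t$ and $M^*-S_t$ in two ways. The bonus of the current block changes each by at most $1$. The side changes them by at most $\log\rho\le3$ and $m\theta\le3$, respectively. The oscillations in (S2) and (S3) are therefore at most $4+o(1)$. ∎

Define the **planted experiment** $\mathbb P^A_\theta$ as follows.

1. Choose a uniform leaf on side $A$.
2. Draw the labels on its path from their $\mathbb P_\theta$-law tilted by $w/\zeta_A$. Draw all other labels from $\mathbb P_\theta$.
3. Draw a stock trace conditioned on this leaf, and a persistent variable from $\lambda$. Run one iteration.

Compare this with drawing a table from $\mathbb P_\theta$ and starting from its invariant law conditioned on $A$. The planted experiment has relative density $Z_A/\zeta_A$, which is at most $e^{4n}$ on all tables. So for any statistic $0\le X\le D^n$,
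$$\mathbb E^A_\theta X=(1+o(1))\,\mathbb E_\theta\big[\mathbf 1_{\rm regular}\,\mathbb E(X\mid\text{table, stationary start in }A)\big]+o(1).\tag{2}$$

### A.2 The Cost of Reading Head Bits

The lemmas below apply to the planted experiments. They also apply to an algorithm run on a $\mathbb P_\theta$-table without a starting trace, in which case the starting path is empty.

**Proposition A.2.** *For $0<\eta\le1$ there is a probability density $g$, positive on $[-2,2]$, such that*
$$\int_{-2}^2 \frac{f(s-a)^2}{g(s)}\,ds\le e^{88\eta^2}\qquad\text{whenever }|a|\le\eta.$$

*Proof.* On $[-2,2]$, let $G=f+\eta^2$ and $g=G/(1+4\eta^2)$. Write $f_a=f(\cdot-a)$. Since $\sqrt f$ is $\pi/2$-Lipschitz,
$$|f_a-G|\le\pi\eta\sqrt f+(\pi^2/4+1)\eta^2\le\eta\sqrt{22\,G},$$
where the last step is Cauchy–Schwarz. Thus
$$\int \frac{f_a^2}{G}=\int\frac{(f_a-G)^2}{G}+2-(1+4\eta^2)\le1+84\eta^2.$$
Multiplying by $1+4\eta^2$ finishes the proof. ∎

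A head $v$ is **opened** by the first query that uses one of its good bodies. It is **opened cheaply** if all but at most $T$ of the queries through $v$, up to and including that one, use one common body.

**Lemma A.3 (Masking).** *Let $\theta=0$, and let $v$ be a head off the starting path. Condition on the algorithm's input and randomness, and on all labels except those of proper descendants of $v$. Then $v$ is opened cheaply with probability at most $n^{-6}$.*

*Proof.* Condition also on the labels in later blocks. Only the body labels of $v$ and the tail labels below $v$ remain random.

Fix $i\le T+1$. If the $i$-th query through $v$ uses a body not used before, call that body *exempt*. Call every other body of $v$ *masked*. The status of a body is known when it is first used. Stop the run just before the $(T+1)$-st query that uses a masked body.

In a cheap opening, the common body first appears among the first $T+1$ queries through $v$. So a cheap opening implies that, for some $i$, the stopped run uses a good body. We bound the probability of this for fixed $i$.

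Let $\Delta(B)$ be the total log-score of a body $B$, including its bonus, so that $|\Delta(B)|\le b+1$. For each tail node $y$ below a masked body $B$, put
$$\xi'_y:=\xi_y+\Delta(B)/h .$$
The log-weight returned to a masked query is a sum of conditioned terms and $h$ values $\xi'_y$. Given the body labels and the past, each $\xi'_y$ has density $f(\cdot-\Delta(B)/h)$ when first encountered.

Let $\mathbb Q$ be the experiment that instead draws these values from the density $g$ of Proposition A.2, with $\eta=(b+1)/h$. If the algorithm is undefined on some sequence of answers, we let it halt there. At most $Th$ values are replaced, so successive conditioning gives
$$\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]\le \exp\Big(\frac{88T(b+1)^2}{h}\Big)\le e^{\delta^2b/16}.$$

Under $\mathbb Q$, the choice of the exempt body is independent of all body labels. The other choices depend on the body labels only through those on the exempt body. If there is no exempt body, regard it as empty. Using a good body requires one of the following:

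- some initial segment of the exempt body has sum at least $\delta b/2$;
- one of at most $T$ masked bodies has sum at least $\delta b/2$ on its nodes outside the exempt body.

In each case, the labels being summed are independent of the choice of path. Hoeffding's maximal inequality bounds the total $\mathbb Q$-probability by $(T+1)e^{-\delta^2b/8}$. Applying Cauchy–Schwarz and summing over $i$ bounds the probability of a cheap opening by
$$(T+1)^{3/2}e^{-\delta^2b/32}\le n^{3/2-8}\le n^{-6}.\qquad∎$$

**Lemma A.4 (Counting).** *At $\theta=0$, the number $J$ of opened heads off the starting path satisfies $\mathbb EJ\le3\,\mathbb Eq/T$.*

*Proof.* Whether a head is ever visited is determined by the data conditioned on in Lemma A.3. At most $mq$ heads are visited. The expected number of cheap openings off the starting path is therefore at most $n^{-6}m\,\mathbb Eq\le\mathbb Eq/T$.

The other openings can be counted deterministically. Call a node *big* if more than $T$ queries pass through it during the run. The big nodes form a subtree with at most $q/T$ leaves, and hence with at most $q/T$ branching nodes.

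Suppose $v$ is opened, but not cheaply. For every body of $v$, more than $T$ queries through $v$ use a different body. In particular, $v$ is big. There are two cases.

- Two bodies of $v$ end at big nodes. Then the big subtree branches at $v$ or inside one of its bodies. Different heads give different branching nodes, so at most $q/T$ heads are of this kind.
- At most one body of $v$ ends at a big node. Then more than $T$ queries leave the big subtree inside the bodies of $v$. A query leaves that subtree at most once, so at most $q/T$ heads are of this kind. ∎

**Lemma A.5 (Information).** *Consider an experiment with $\theta=0$, and a second one obtained by changing only the law of the labels off the starting path to $\mathbb P_{\theta_*}$. If an event determined by the run has probabilities $r$ and $r'$ in these experiments, then*
$$(\sqrt r-\sqrt{r'})^2\le\Lambda\,\mathbb Eq,\qquad\Lambda:=\frac{12\theta_*^2}{T}\asymp\Big(\frac{\log n}n\Big)^3,$$
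*where the expectation is taken in the first experiment.*

*Proof.* Condition on the input, the algorithm's randomness and all labels except the head bits off the starting path. The run is then a decision tree that reads $\alpha_v$ only when $v$ is opened. Each bit read contributes at most $-\frac12\log(1-4\theta_*^2)\le4\theta_*^2$ to the relative entropy of the first experiment with respect to the second.

By the chain rule, the relative entropy between the runs is at most $4\theta_*^2\,\mathbb EJ$. Relative entropy dominates the squared Hellinger distance $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$, which is at least $(\sqrt r-\sqrt{r'})^2$. Now apply Lemma A.4. ∎

### A.3 Proof of Theorem 1

For a stable table, let $\phi$ be the stationary probability that an iteration starts in $\mathsf L$ and ends in $\mathsf R$. By invariance, the opposite crossing has the same probability.

On a $0$-regular table with $D$ large, each side has posterior mass at least $0.45$. Started from its invariant law conditioned on $\mathsf L$, the chain is in $\mathsf R$ at time $t$ with probability at most $3t\phi$. Hence
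$$t_{\rm mix}\ge\frac1{15\phi}.\tag{3}$$

**Part (a).** By (3), it suffices to find, for large $D$, a $0$-regular table with $\phi\le150\Lambda\cdot\mathrm{cost}$. Suppose there is none for arbitrarily large $D$. Put
$$a:=\mathbb E_0[\mathbf 1_{\rm regular}\,2\phi],\qquad\bar q:=\mathbb E_0[\mathbf 1_{\rm regular}\,\mathrm{cost}].$$
Then
$$a\ge300\Lambda\bar q\ge300\Lambda(1-o(1)).\tag{4}$$

By (2), each planted experiment at $\theta=0$ crosses to the other side with probability $a+o(1)$. Each also has $\mathbb Eq\le3\bar q$, so that $\Lambda\mathbb Eq\le a/100$.

Let $a_{\mathsf L}$ and $a_{\mathsf R}$ be the crossing probabilities under $\mathbb P^{\mathsf L}_{\theta_*}$ and $\mathbb P^{\mathsf R}_{\theta_*}$. Invariance on $\theta_*$-regular tables, together with (2), gives
$$a_{\mathsf L}=\rho\,a_{\mathsf R}+o(1).\tag{5}$$

On the left, the law of the starting labels does not depend on $\theta$. Lemma A.5 therefore gives
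$$a_{\mathsf L}\le1.21\,a+o(1).$$

On the right, first change only the labels off the starting path. By Lemma A.5, this intermediate experiment crosses with probability at least $0.81a-o(1)$. Relative to it, $\mathbb P^{\mathsf R}_{\theta_*}$ has density
$$Y=\prod_{j=1}^m\frac{1+2\theta_*(2\alpha_j-1)}{1+c_0\theta_*},$$
where $\alpha_1,\dots,\alpha_m$ are the bits on the starting path.

In the intermediate experiment these factors are independent, have mean one and equal $1+O(1/m)$. Their logarithms thus have size $O(1/m)$ and mean $O(1/m^2)$. Hoeffding's inequality gives $\Pr(Y<0.9)\le e^{-c_1m}$ for an absolute constant $c_1>0$. Consequently,
$$a_{\mathsf R}\ge0.9\,(0.81\,a-e^{-c_1m})-o(1).$$

Substituting both bounds into (5) and using $\rho\ge2.8$ yields $a\le4e^{-c_1m}+o(1)$. Since $m\asymp n/\log n$, this contradicts (4) for large $n$.

**Part (b).** Run the algorithm on a random table. By Proposition A.1 and (1), its output lies in $\mathsf R$ with probability at most $0.6+o(1)$ under $\mathbb P_0$. Under $\mathbb P_{\theta_*}$, this probability is at least $2.8/3.8-0.1-o(1)>0.63$.

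Lemma A.5 gives $\mathbb E_0q=\Omega(1/\Lambda)$. Irregular tables contribute only $o(1)$ to this expectation, because $q\le D^n$. Some regular table therefore has the required cost. ∎

### A.4 Proof of Theorem 2

Make the sampler query its output if it has not already done so. For small enough $c$, it then makes at most $q_0:=\lfloor mT/4\rfloor\le n^2$ queries. We work with $\theta=0$. Call a leaf *rich* if at least $m/2$ of its bodies are good.

The blocks of a planted path are independent. Each fails to be good with probability at most $1-p$, since the bonus favours good bodies. By (2), the posterior mass of leaves that are not rich, averaged over regular tables, is at most
$$2^me^{-\delta^2bm/4}+o(1)=e^{-\Omega(n)}+o(1).$$
By invariance, this also bounds the stationary flow into those leaves. It remains to bound the $\mathbb P^{\mathsf L}_0$-probability of querying a rich leaf on the right.

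Suppose such a leaf is queried. Let $s_j$ be the index of the first query through its $j$-th head, and $t_j$ that of the first query using its $j$-th body. Then
$$s_1\le t_1\le s_2\le\dots\le t_m\le q_0 .$$
At most $m/4$ indices have $t_j-s_j>T$. So at least $r:=\lceil m/4\rceil$ good bodies have $t_j-s_j\le T$.

For $s\le t\le s+T$, let $E(j,s,t)$ be the following event: query $s$ is the first through some right-side head $v$ in block $j$, and query $t$ uses a good body of $v$. On this event, $v$ is opened cheaply. We have shown that $r$ such events occur, with increasing block indices and with each time interval ending no later than the next begins.

Fix one such list of $r$ triples, and let $(j,s,t)$ be the last. For each right-side head $v$ in block $j$, consider the event that the earlier $r-1$ events hold and query $s$ is the first through $v$. This event depends only on the choice of the first $s$ queries and on labels in earlier blocks. It is therefore determined by the data conditioned on in Lemma A.3.

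Apply that lemma, sum over $v$, and repeat for the earlier triples. The whole list has probability at most $n^{-6r}$.

There are at most $(mq_0^2)^r\le n^{5r}$ lists, so their union has probability at most $n^{-r}=e^{-\Omega(n)}$. By (2), for large $D$ some regular table has $\phi\le e^{-\Omega(n)}$. Inequality (3) completes the proof. ∎

## B The Probing Sampler and its Correctness

We prove Theorem 3. An iteration computes $n^2$ probes, each using at most $n$ evaluations. Write
$$\hat Z:=\prod_{t=1}^n\frac1n\sum_iG^i_t,\qquad\bar G^i_t:=\frac{G^i_t}{\sum_jG^j_t}.$$

### B.1 The Involution

We use the representation of Andrieu et al. (2010). At each time, place the retained particle in a uniformly random slot instead of slot $1$. This does not change the transition law.

Let the auxiliary variable record all the random choices of the iteration. Together with $x$, it determines and is determined by the particle system, the final slot $k$ of the retained trace, and the selected slot $k'$.

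Along any lineage, the $G_t$ multiply to $w$. The joint density with respect to stock and counting measures is therefore proportional to
$$\hat Z\,\Big(\prod_{t=2}^n\prod_i\bar G^{\mathrm{parent}(t,i)}_{t-1}\Big)\,\bar G^k_n\,\bar G^{k'}_n .$$
Exchanging $k$ and $k'$ is an involution that preserves this density and only permutes the real coordinates. Its acceptance probability is $1$.

Hybrid NP-iMCMC can store the indices in Boolean components, with the involution acting as the identity on unused codes. In dimensions above $n$, leave the extra coordinates fixed. In dimensions below $n$, use the identity. Projection commutation then holds, because all complete traces have length $n$.

### B.2 Moments of the Probes

Put $V_t:=\mathbb E[w\mid x^{1..t}]$, $M_t:=\mathbb E[\log w\mid x^{1..t}]$ and $C:=e^{3\kappa+5\kappa^2}$. As functions of the last draw, $\log V_t$ and $M_t$ have oscillation at most $3\kappa$. In particular,
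$$V_t\le CV_{t-1}.\tag{6}$$

Given a prefix of length $t\ge1$, the difference $\log W_t-M_t$ is a sum of at most $n^2$ martingale differences, each with conditional range at most $3\kappa/n$. Hoeffding's lemma gives
$$\mathbb E\big[e^{s(\log W_t-M_t)}\mid x^{1..t}\big]\le e^{9\kappa^2s^2/8}\qquad(s\in\mathbb R).$$

By (S2) and (S3), there are constants $d_t$ with $|\log V_t-M_t-d_t|\le\kappa$ for $t\ge1$, and we may take $d_n=0$. Set $d_0:=\log Z$ and $\varepsilon_t:=e^{d_t}W_t/V_t$. Then
$$\varepsilon_0=\varepsilon_n=1,\qquad\mathbb E[\varepsilon_t^{\pm2}\mid x^{1..t}]\le C.\tag{7}$$

If probes are replaced by $e^{S_t}$, then (6) and (7) follow from (S1) and (S2) alone, for suitable $d_t$. The rest of the proof uses stability only through these two inequalities, which justifies the claim in Sec. 4.3.

### B.3 Minorisation

We use the following result of Andrieu, Lee and Vihola (2018, Theorem 1(a) and Lemma 5, summed over lineages). Consider conditional SMC with multinomial resampling, $N\ge2$ particles, $n$ steps, target $\pi$ and normalising constant $Z$. Its kernel is $\pi$-reversible and satisfies
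$$P(x,A)\ge(1-1/N)^n\int_A\mathbb E_{x,y}[Z/\hat Z]\,\pi(dy).\tag{8}$$
Here $\mathbb E_{x,y}$ refers to the particle system with two retained trajectories, $x$ in slot $1$ and $y$ in slot $2$.

Apply this with $N=n$, regarding the completions used by a particle and its ancestors as part of its state. The target is then $\nu$ times the stock law of the completions. Our sampler redraws the retained completions from that law, so its kernel on traces is $\nu$-reversible. Moreover, (8) holds for that kernel with $\pi=\nu$, once $\mathbb E_{x,y}$ also averages over fresh completions for both retained traces.

Rescale the weights to
$$\tilde G^i_t:=e^{d_t-d_{t-1}}G^i_t=\varepsilon^i_tU^i_t,\qquad U^i_t:=\frac{V^i_t}{(\varepsilon_{t-1}V_{t-1})^{\mathrm{parent}(i)}} .$$
This leaves the selection probabilities unchanged. Define
$$\Gamma_t:=\prod_{s\le t}\frac1n\sum_i\tilde G^i_s,\qquad B_t:=\frac{\Gamma_{t-1}}n\sum_iU^i_t,\qquad H_t:=\Gamma_t\Big(\frac1{\varepsilon^1_t}+\frac1{\varepsilon^2_t}\Big),$$
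with $\Gamma_0=B_0=1$ and $H_0=2$. Note that $B_n=\Gamma_n=\hat Z/Z$.

For a particle that is not retained, $V_t/V_{t-1}$ has mean one given its parent. Averaging over the parent shows that $\Gamma_{t-1}U^i_t$ has mean $B_{t-1}$ given the past. For the retained particles, (6) gives $\Gamma_{t-1}(U^1_t+U^2_t)\le CH_{t-1}$. Hence
$$\mathbb E_{x,y}B_t\le\mathbb E_{x,y}B_{t-1}+\frac Cn\,\mathbb E_{x,y}H_{t-1}.$$

Now condition on the past and on all prefixes at time $t$. By (7) and Cauchy–Schwarz, each ratio $\varepsilon^i_t/\varepsilon^j_t$ has conditional mean at most $C$. Therefore $\mathbb E_{x,y}H_t\le2C\,\mathbb E_{x,y}B_t$, and this also holds at $t=0$. It follows that
$$\mathbb E_{x,y}[\hat Z/Z]\le(1+2C^2/n)^n\le e^{2C^2}.$$

Jensen's inequality, (8) and $(1-1/n)^n\ge\frac14$ give Theorem 3 with $\gamma=\frac14e^{-2C^2}$. ∎

## C Proof of Proposition 4

Split $\mathbb R$ into three intervals of equal Gaussian mass. Fix $\sigma\in\{1,2,3\}^n$ and put $k:=\lfloor n/6\rfloor$. At step $t$, the program scores $2$ if the draw lies in interval $\sigma_t$, and $\frac12$ otherwise. Once the weight reaches $2^{-k}$, all later scores are $1$.

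Every score has conditional mean one. Hence (S1) and (S2) hold with $\kappa=1$, and $Z=1$. The traces of weight $2^{-k}$ have posterior mass at most $2^{-k}$.

Choose $\sigma$ uniformly. For any fixed trace, the base-two logarithm of the weight is a $\pm1$ walk with drift $-\frac13$, stopped at $-k$. By Hoeffding's inequality, it fails to reach $-k$ with probability at most $e^{-n/72}$.

Compare an algorithm making at most $q$ evaluations with the run in which every answer at length $n$ is $2^{-k}$. The queries and output of that run are independent of $\sigma$. By a union bound, the actual output has weight $2^{-k}$ except with probability at most $(q+1)e^{-n/72}$. For some $\sigma$, the total variation error is therefore at least
$$1-2^{-k}-(q+1)e^{-n/72}.$$
An error of at most $1/10$ forces $q=e^{\Omega(n)}$. ∎
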